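# The minimal bandwidth of self-triggered control under bounded packet loss: single-input plants with real unstable poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how few packets per second can stabilize a plant when each packet carries one control update, the actuator is a zero-order hold, the traffic obeys a token bucket, and up to $P\ge1$ consecutive packets may be lost. The plant is linear with one input. Its poles are stable except for $n\ge2$ simple real poles $p_1>\dots>p_n>0$, and the clock period $h$ tends to zero. If the bucket holds at most $P$ packets, the minimal rate stays bounded away from zero. If it holds $P+1$ packets, the minimal rate over all deterministic self-triggered controllers is $(P+1)(p_2+p_4+p_6+\cdots)/(\ln(1/h)+O(1))$. For time-triggered controllers, the sum becomes $p_2+p_3+\dots+p_n$. For larger buckets, we prove a lower bound with $p_2$ in place of the sum. It is attained if $n\le3$, and also if $P=1$, the bucket is large enough and $p_3<p_2/(4n)$. Bucket size can therefore change even the leading constant.

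## I. Introduction

Self-triggered control saves communication in a Networked Control System (NCS) by choosing each sampling instant at the preceding one [2]. A token bucket turns the available bandwidth into a hard constraint on these choices [3]. Wildhagen, Pezzutto, Schenato and Allgöwer [1] combined both with a bound $P$ on consecutive packet losses. Their min-max model predictive control (MPC) scheme sends a single fresh update per packet, and so avoids the long messages of packetized control [4], [5]. Its guarantees require a terminal controller that tolerates the losses under periodic transmission. This leaves two basic questions open. How much bandwidth does the architecture need, whatever the controller? And does self-triggering lower that need?

Most work on bounded loss and uncertain sampling gives sufficient conditions for a class of controllers [6]–[8]. Exact tests exist for feedback stabilization of a given switched system [9], and for controllability when the losses are known beforehand [10]. Attacks on self-triggered controllers with a given Lyapunov certificate are studied in [11]. Limits in terms of the unstable poles are known for finite data rates [12], random loss [13], event triggering with unknown delays [14], and constant clock offsets in first-order plants [15]. To our knowledge, none of these results determines the rate needed when the controller chooses the transmission times and the losses are bounded.

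In this paper, we answer both questions for single-input plants with simple real unstable poles, in the limit of a fast clock and for buckets of up to $P+1$ packets. For larger buckets we give two-sided bounds and two classes of plants for which we obtain the exact leading constant. The constant for larger buckets remains open in general.

The mechanism is as follows. A burst of $P+1$ packets forces an update but leaves its time uncertain by a few clock periods. The resulting relative error is of order $h$, and later updates must remove it. The current update handles the fastest mode. Each later update handles one further mode through its size, and a self-triggered controller handles a second one through its timing. This resembles the doubling of accuracy by free nodes in Gaussian quadrature [16].

The lower bound needs a different idea. The network has only $P+1$ choices per update, so there is no set of uncertain states whose volume must grow, as there is in [12]. Instead, we select a nearly largest update among those that follow $P$ losses, and compare three loss sequences that branch just before it. A determinant estimate then shows that a still larger update must occur unless the rate is high enough.

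Section II describes the NCS. Section III presents the controller and the main results, which Section IV evaluates for two plants. Section V concludes, and the proofs are in the Appendix.

*Notation:* $|\cdot|$ is the maximum norm. The letter $C$ denotes positive constants that depend only on the unstable poles and on $P$, and may change between occurrences. The constants in $O(\cdot)$ have the same dependence.

## II. Setup

We use the architecture of [1], without state and input constraints, and measure time in seconds.

### A. Plant

The plant is $\dot x=Ax+Bu$ with scalar input $u$. All transmissions take place on the grid $h\mathbb N_0$, where $h\le1$. Exact discretization on this grid gives a plant of the form considered in [1].

**Assumption 1.** The pair $(A,B)$ is stabilizable. The eigenvalues of $A$ with nonnegative real part are simple, real and positive. They are $p_1>\dots>p_n$, with $n\ge2$.

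### B. Smart sensor and controller

At each sampling instant $t_k$, with $t_0=0$, the controller transmits a value $v(t_k)$ and fixes $t_{k+1}>t_k$. It learns at $t_{k+1}$ whether the packet arrived. Both decisions may be arbitrary deterministic functions of the initial state and of the outcomes of all earlier packets. This includes every state feedback with memory and every self-triggered MPC. A controller is *time-triggered* if its sampling instants do not depend on the packet outcomes.

### C. Network: token bucket and bounded packet loss

The bucket gains $g$ tokens per clock period, and a transmission costs $c\ge g$ tokens. The bucket has size $b=dc$ with $d\in\mathbb N$, starts full, and must never be overdrawn. Thus it holds $d$ packets and admits the average rate
$$R:=\frac{g}{ch}.$$
We write $T:=(P+1)/R$ for the time needed to earn $P+1$ packets. A schedule is admissible exactly if no time window uses more than $b$ tokens plus those gained in it, that is,
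$$t_{k+j}-t_k\ \ge\ \frac{j+1-d}{R}-h\qquad\text{for all }k,j\ge0. \tag{1}$$

**Assumption 2.** A packet is either delivered instantly or lost. The admissible loss sequences are those with at most $P\ge1$ consecutive losses.

### D. Zero-order hold actuator

The actuator applies the last delivered value $w$. We call a delivery an *update*, and the resulting jump $\delta$ of $w$ its *size*. Size zero is allowed.

### E. Overall NCS

Let $\ell_i^\top A=p_i\ell_i^\top$ with $\ell_i\neq0$. Stabilizability gives $\ell_i^\top B\ne0$. Define
$$y_i:=\frac{p_i\,\ell_i^\top x}{\ell_i^\top B}+w\quad(i\le n),\qquad y_{n+1}:=w,\qquad p_{n+1}:=0 .$$
Between updates $\dot y_i=p_iy_i$, and an update adds $\delta$ to every $y_i$. With $\varphi(t):=(e^{-p_it})_{i=1}^{n+1}$ and updates $\delta_j$ at times $\tau_j$, the state before any update at time $t$ satisfies
$$e^{-p_it}y_i(t)=y_i(0)+\sum_{\tau_j<t}\delta_j\varphi_i(\tau_j). \tag{2}$$
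The remaining modes of the plant are stable, so they converge to zero whenever $y$ does.

A controller *stabilizes* the NCS if, from every initial state $(x,w)$, it satisfies (1) and achieves $x(t)\to0$ for all admissible loss sequences, with $x$ and $w$ bounded uniformly over these sequences. Let $R^*(h,d)$ be the infimum of the rates at which a stabilizing controller exists. Let $R^*_{\rm TT}(h,d)$ be the same infimum over time-triggered controllers.

## III. The minimal transmission rate

The results involve the two sums
$$\kappa_{\rm ST}:=\sum_{1\le j\le n/2}p_{2j},\qquad \kappa_{\rm TT}:=\sum_{i=2}^np_i .$$

### A. Design of the controller

A *burst* consists of $P+1$ transmissions at consecutive grid points. Every burst contains at least one update.

**Lemma 1.** Let $D\in\mathbb N$. Non-overlapping bursts whose starting times satisfy $\theta_{k+q}-\theta_k\ge(q+1-D)T$ for all $k,q\ge0$ obey (1) if $d\ge D(P+1)$.

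Let $m=1$ for the time-triggered design and $m=2$ for the self-triggered one. Put mode 1 in group 0. Split the modes $2,\dots,n+1$ into consecutive groups $1,\dots,J$ of $m$ modes each, where the last group may be shorter. Let $\kappa_l$ be the sum of the largest poles of groups $1,\dots,l$, with $\kappa_0=0$. Then $\kappa:=\kappa_J$ equals $\kappa_{\rm TT}$ for $m=1$ and $\kappa_{\rm ST}$ for $m=2$.

Shifting an update in time has an effect only if the update is nonzero. We therefore start from a nominal sequence of updates that never decreases quickly. If $y(0)=0$, the controller just keeps transmitting $w=0$. Otherwise, for a period $T_0$, define $a_j$ by
$$\sum_{j\ge0}a_jz^j=\frac{|y(0)|}{h}\cdot\frac{\prod_{i=1}^{n+1}(1-e^{p_iT_0}z)}{1+z/2}.$$
Replacing $z$ by $-z$ makes all coefficients positive. It follows that the $a_j$ decay geometrically and satisfy
$$|a_0|=|y(0)|/h,\qquad |a_{j+1}|\ge\tfrac12|a_j|,\qquad \sum_{j\ge0}a_j\varphi(jT_0)=0. \tag{3}$$

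The controller keeps a *plan* $(\alpha_j,\vartheta_j)_{j\ge0}$ of corrections to the sizes and times of these updates. It maintains the terminal equality
$$y(0)+\sum_{j\ge0}a_j(1+\alpha_j)\,\varphi(jT_0+\vartheta_j)=0. \tag{4}$$
By (2), the term $y(0)$ and the updates already executed can be read off the measured state.

**Algorithm 1.**

0. Set $k=0$ and $\alpha_j=\vartheta_j=0$ for all $j$.
1. Start burst $k$ at the first grid point not before $kT_0+\vartheta_k$.
2. At each instant $t$ of the burst, until one of its packets has been acknowledged, copy the plan and set $\vartheta_k=t-kT_0$ in the copy. Solve (4) for $\alpha_k,\dots,\alpha_{k+J}$ and for those $\vartheta_{k+l}$ whose group $l$ has two modes. Transmit $w+a_k(1+\alpha_k)$. Adopt the copy if this packet arrives.
3. Transmit $w$ at the remaining instants of the burst. Increase $k$ and go to 1.

The start of the next burst must be fixed at the last instant of the current one, and the required plan is known by then. Either an earlier packet has been acknowledged, or $P$ packets were lost and the last one must arrive. For $m=1$, the sampling instants are fixed in advance.

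**Lemma 2.** There is $\varepsilon>0$ such that the following holds for all small $h$ and $T_0=\kappa^{-1}\ln(\varepsilon/h)$. Step 2 always has a solution, computable by a contraction, with all $|\alpha_j|,|\vartheta_j|\le1/4$. With this solution, bursts start at least $T_0-1$ apart, and $y(t)\to0$ exponentially, uniformly over the admissible loss sequences.

### B. Main result

Our main result shows that Algorithm 1 is optimal for the smallest bucket that permits a vanishing rate.

**Theorem 1.** Let Assumptions 1 and 2 hold.

(i) There is $R_0>0$ such that $R^*(h,d)\ge R_0$ for all $d\le P$ and all $h\le1$.

(ii) As $h\to0$,
$$R^*(h,P+1)=\frac{(P+1)\,\kappa_{\rm ST}}{\ln(1/h)+O(1)},\qquad R^*_{\rm TT}(h,P+1)=\frac{(P+1)\,\kappa_{\rm TT}}{\ln(1/h)+O(1)} .$$

For this bucket, self-triggering removes exactly the poles $p_3,p_5,\dots$ from the leading term. Since $\kappa_{\rm ST}\ge\kappa_{\rm TT}/2$, it saves at most half of the bandwidth asymptotically. The saving approaches one half if $n$ is odd and the poles are close together.

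*Remark 1.* The terminal controller of [1] stabilizes the plant while transmitting every $\lceil c/g\rceil$ clock periods, a schedule that is admissible for $d=1$. By (i), such a controller exists only if $R\ge R_0$, however large the actual bucket is. For $d\ge P+1$, that design condition thus exceeds the minimal rate by a factor of order at least $\ln(1/h)$.

*Remark 2.* The lower bounds use only the coordinates $y_1,\dots,y_n$. They remain valid if the plant has further unstable poles of any kind, or if constraints are imposed.

### C. Larger buckets

**Theorem 2.** Let Assumptions 1 and 2 hold, and set $\rho:=e^{(p_1-p_2)h}$. For every $h$ and $d$,
$$R^*(h,d)\ \ge\ \frac{(P+1)\,p_2}{\ln\frac{2(\rho+2)}{\rho-1}}. \tag{5}$$
Moreover,
$$R^*(h,d)=\frac{(P+1)\,p_2}{\ln(1/h)+O(1)}\qquad\text{as }h\to0$$
in each of the following cases:

(a) $n\le3$ and $d\ge P+1$;

(b) $n\ge4$, $P=1$, $d\ge2n+4$ and $p_3<p_2/(4n)$.

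For every $d\ge P+1$, the rate in Theorem 1(ii) remains sufficient. Hence $R^*(h,d)$ is always determined asymptotically within the factor $\kappa_{\rm ST}/p_2\le n/2$.

In case (b), the constant is strictly smaller than in Theorem 1(ii), so the restriction on $d$ there cannot be dropped. The controller exploits that the network has only two options per burst. If the first packet is lost, the plant follows a predicted trajectory, on which small timing shifts keep the slow modes under control. If it arrives, it cancels the two fast modes exactly. The controller can then pause and collect the tokens it needs to return to the predicted trajectory.

## IV. Numerical example

The table lists the limit of the minimal rate multiplied by $\ln(1/h)$ for two plants. Its entries are evaluations of Theorems 1 and 2, not simulation results.

| Unstable poles (1/s) | $P$ | $d\le P$ | $d=P+1$, time-triggered | $d=P+1$, self-triggered | $d\ge12$, self-triggered |
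|---|---|---|---|---|---|
| 5, 4, 3, 2, 1 | 2 | $\infty$ | 30 | 18 | limit points in [12, 18] |
| 100, 48, 2.5, 2.4 | 1 | $\infty$ | 105.8 | 100.8 | 96 |

For the first plant, self-triggering saves 40% of the bandwidth asymptotically. The $O(1)$ terms can matter at practical clock periods, but (5) holds for every $h$. For the first plant and $h=1$ ms, it excludes all rates below 1.37 packets per second, for every controller and bucket size.

## V. Summary and outlook

For single-input plants with simple real unstable poles, a bucket of $P+1$ packets is the smallest that lets the stabilizing rate vanish with the clock period. For this bucket, we have found the minimal rate of self-triggered and of time-triggered control up to a bounded term in the denominator. Larger buckets can lower the leading constant.

The exact constant for $d>P+1$ and $n\ge4$ is open outside Theorem 2(b). Complex poles and several inputs need new arguments, because the determinants in Lemma 3 below may then vanish. Our controllers assume an exact model, and their transients grow as $h\to0$. The trade-off between rate and transient size is a natural next question.

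## Appendix

Throughout, $\nu:=p_1-p_2$.

### A. Proof of Lemma 1

Consider transmission $i$ of burst $k$ and a later transmission $j$ of burst $k+q$, with $0\le i,j\le P$. Their distance is at least $(q+1-D)T+(j-i)h$. Condition (1) requires at most $(q-D)T+(j-i+1)/R-h$. The first quantity minus the second is $T-(j-i+1)(1/R-h)$. This is nonnegative because $j-i+1\le P+1$ and $1/R\ge h$. ∎

### B. Proof of Lemma 2

Suppose that all entries of the plan are at most $\eta$ in modulus, where $\eta\le1/4$ is fixed below. Step 2 first changes $\vartheta_k$ by at most $(P+1)h$. Afterwards, component $i$ of the left side of (4) equals $a_ke^{-p_ikT_0}e_i$ with $|e_i|\le C_1h$. For $k=0$, this residual includes $y(0)$, by (3).

Put $G_i(\alpha,\vartheta):=(1+\alpha)e^{-p_i\vartheta}$ and $\pi_l:=(\alpha_{k+l},\vartheta_{k+l})$. Write the change of $\pi_l$ as $\lambda_l\xi_l$, where
$$\lambda_l:=\frac{a_k}{a_{k+l}}\,e^{\kappa_lT_0},\qquad 0\le l\le J .$$
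The second entry of $\xi_l$ is set to zero if group $l$ has one mode. This leaves $n+1$ unknowns.

Let $l(i)$ be the group of mode $i$, and put $f_i(l):=\kappa_l-lp_i$. Dividing equation $i$ of (4) by $a_ke^{-p_ikT_0}e^{f_i(l(i))T_0}$ gives
$$\sum_{l=0}^{J}\omega_{il}\,\frac{G_i(\pi_l+\lambda_l\xi_l)-G_i(\pi_l)}{\lambda_l}+\omega_{i0}e_i=0,\qquad \omega_{il}:=e^{(f_i(l)-f_i(l(i)))T_0}. \tag{6}$$
The increment $f_i(l)-f_i(l-1)$ is the largest pole of group $l$ minus $p_i$. It is nonnegative for $l\le l(i)$ and negative for $l>l(i)$. Hence $\omega_{il}\le1$ and $\omega_{i,l(i)}=1$, while $\omega_{il}\to0$ as $T_0\to\infty$ if $l>l(i)$.

The Jacobian of (6) with respect to $\xi$ has the blocks $\omega_{il}\nabla G_i$, restricted to the free variables, and $\nabla G_i(0,0)=(1,-p_i)$. Let $H$ have the blocks $\omega_{il}(1,-p_i)$ for $l\le l(i)$, restricted in the same way, and zero blocks otherwise. Then $H$ is block lower triangular with bounded entries. Its diagonal blocks are fixed invertible Vandermonde matrices of order one or two. Therefore $\|H^{-1}\|\le C_2$, independently of $T_0$ and $k$.

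Fix $\eta$ so small that, for large $T_0$, the Jacobian differs from $H$ by at most $1/(2C_2)$ whenever all arguments of the $G_i$ have norm at most $\eta$. Let $\Gamma(\xi)$ denote the left side of (6). As long as the arguments stay in this range, $\xi\mapsto\xi-H^{-1}\Gamma(\xi)$ is a $\frac12$-contraction of the ball $|\xi|\le2C_1C_2h$ into itself. Its fixed point solves (6).

On this ball, (3) gives
$$|\lambda_l\xi_l|\le2^{J+1}C_1C_2\,he^{\kappa T_0}=2^{J+1}C_1C_2\,\varepsilon .$$
Each plan entry undergoes at most $J+1$ such changes and one shift of at most $(P+1)h$. For small $\varepsilon$ and $h$, all arguments therefore stay in the required range. This closes the induction over $k$.

Since $|\vartheta_j|\le1/4$, bursts start at least $T_0-1$ apart. Finally, let $t$ lie between the planned updates of bursts $k$ and $k+1$. Then (2) and (4) give
$$y_i(t)=-\sum_{j>k}a_j(1+\alpha_j)e^{-p_i(jT_0+\vartheta_j-t)} .$$
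Thus $|y(t)|\le C\sum_{j>k}|a_j|$, which decays geometrically in $k$. ∎

### C. A determinant estimate

Estimates of the following type are known [17]. We include a short proof.

**Lemma 3.** Let $p_1>\dots>p_n$ and $t_1<\dots<t_n$. Then $\mathcal D(t_1,\dots,t_n):=\det[e^{-p_it_j}]$ lies between two positive constant multiples of
$$\exp\Big(-\sum_ip_it_i\Big)\prod_{i<j}\min\{1,t_j-t_i\}.$$
The constants depend only on the $p_i$.

*Proof.* The case $n=1$ is trivial. For $n>1$, put $q_i:=p_i-p_n$. Factor $e^{-p_nt_j}$ out of column $j$, and subtract from each column but the last its right neighbour. This yields
$$\mathcal D=e^{-p_n\sum_jt_j}\prod_{i<n}q_i\int_{t_1}^{t_2}\!\!\cdots\!\int_{t_{n-1}}^{t_n}\det[e^{-q_iu_j}]_{i,j<n}\;du_{n-1}\cdots du_1 .$$
Apply the induction hypothesis to the integrand, and let $\Delta_i:=\min\{1,t_{i+1}-t_i\}$. For the upper bound, use $u_j-u_i\le t_{j+1}-t_i$ and $\int_{t_i}^{t_{i+1}}e^{-q_iu}du\le C\Delta_ie^{-q_it_i}$. For the lower bound, restrict $u_i$ to $[t_i+\Delta_i/3,\ t_i+2\Delta_i/3]$. There $u_j-u_i\ge\frac13\min\{1,t_{j+1}-t_i\}$ for $i<j$. ∎

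### D. Proof of Theorem 1

By Lemma 1 with $D=1$ and Lemma 2, every $T\le T_0-1$ permits stabilization when $d=P+1$. This gives the upper bounds in (ii).

For the lower bounds, let $d\le P+1$. Fix a stabilizing controller and an initial state with $y_1(0)\ne0$. We may assume that $T$ exceeds a large constant depending only on the poles and $P$, since otherwise both claims hold.

Call an update *late* if the $P$ packets before it were lost. To *continue lazily* after an update means to lose $P$ packets, deliver one, and repeat. By (1), successive updates of a lazy continuation are at least $1/R-h$ apart.

All trajectories are bounded, so (2) implies $\sum_j\delta_je^{-p_i\tau_j}=-y_i(0)$ for $i\le n$. Consequently,
$$\sum_j\delta_jF(\tau_j)\ \text{ is the same for all admissible loss sequences} \tag{7}$$
for every $F$ in the span of $e^{-p_1t},\dots,e^{-p_nt}$. This span is invariant under time shifts. When we compare two loss sequences, the updates before their first difference cancel in (7).

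Let $\bar\delta$ be the supremum of the absolute sizes of all late updates, over all admissible loss sequences. It is finite by uniform boundedness. It is positive because one admissible sequence has only late updates, and $y_1(0)\neq0$.

*Step 1: there is a late update of absolute size at least $\bar\delta/C$ whose $P+1$ transmissions lie in an interval of length $C$.*

Choose a late update of absolute size at least $\bar\delta/2$. Shift time so that it occurs at 0, and divide all sizes by its size. All late updates then have absolute size at most 2. Let $s_0<\dots<s_P=0$ be the instants of its $P+1$ transmissions, and put $S:=\nu^{-1}\ln2$. If $s_0\ge-S$, we are done.

Otherwise, let $s_i=-\chi$ be the last of these instants before $-S$. Compare two loss sequences. The first delivers the packet at 0 and continues lazily. The second delivers the packet at $s_i$ and continues lazily. The instant $s_{i+1}\ge-S$ occurs in both, because it is fixed before the outcome at $s_i$ is known. Let $\delta'$ and $\tau$ be the size and time of the next update of the second sequence. This update is late, and its $P+1$ transmissions lie in $[-S,\tau]$.

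Use (7) with
$$F(t)=e^{-p_2t}\,\frac{1-e^{-\nu(t+\chi)}}{1-e^{-\nu\chi}} .$$
We have $F(-\chi)=0$, $F(0)=1$ and $0\le F(t)\le2e^{-p_2t}$ for $t\ge-\chi$. In either sequence, the $l$-th of the remaining updates occurs no earlier than $l(1/R-h)-S$. For large $T$, these updates contribute at most $1/2$ in total. Hence $|\delta'|e^{-p_2\tau}\ge1/4$. Since $|\delta'|\le2$ and $\tau\ge-S$, we obtain $\tau\le p_2^{-1}\ln8$ and $|\delta'|\ge e^{-p_2S}/4$. This completes Step 1.

If $d\le P$, then by (1) any $P+1$ transmissions span at least $1/R-h$. For large $T$ this contradicts Step 1, which proves (i).

From now on, let $d=P+1$. Shift and normalize again, so that the update from Step 1 has time 0 and size 1. All late updates then have absolute size at most $C$. Its transmissions satisfy $-C\le s_0<\dots<s_P=0$, and we now write $s_{P-1}=-\chi$, so that $h\le\chi\le C$.

Consider three loss sequences that agree with the history of this update before $s_{P-1}$:

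- Sequence I loses the packet at $s_{P-1}$, delivers the one at $s_P$, and continues lazily.
- Sequence II delivers the packet at $s_{P-1}$ and continues lazily.
- Sequence III delivers the packets at both $s_{P-1}$ and $s_P$, and continues lazily.

All three are admissible and share the instants $s_0,\dots,s_P$. Sequences II and III have the same update size $\delta^\circ$ at $s_{P-1}$. Applying (1) from $s_0$ shows that, in each sequence,
$$\text{the $j$-th transmission after $s_P$ occurs no earlier than } j/R-C. \tag{8}$$

*Step 2: $|\delta^\circ|\ge1/C$.*

Compare I and II in (7) with $F(t)=e^{-p_1t}$. By (8), the $l$-th update after time 0 in either sequence occurs no earlier than $l/R-C$, and it is late. For large $T$, these updates contribute at most $1/2$. Thus $|\delta^\circ|e^{p_1\chi}\ge1/2$.

*Step 3: comparison of I and III.*

By (8), the $l$-th update after time 0 in each of these sequences occurs no earlier than $lT-C$. Let $\tau_1<\tau_2<\cdots$ be the distinct times of these updates in both sequences together. Then
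$$\tau_j\ge\lceil j/m\rceil\,T-C \tag{9}$$
holds with $m=2$. For a time-triggered controller, the two lists of times coincide, and (9) holds with $m=1$.

Restricting $\varphi$ to its first $n$ components, (7) gives
$$\delta^\circ\varphi(-\chi)+\gamma_0\varphi(0)+\sum_{j\ge1}\gamma_j\varphi(\tau_j)=0,\qquad|\gamma_j|\le C\ \ (j\ge1).$$
Apply the linear functional $\xi\mapsto\det[\xi,\varphi(0),\varphi(\tau_1),\dots,\varphi(\tau_{n-2})]$. By Step 2,
$$\mathcal D(-\chi,0,\tau_1,\dots,\tau_{n-2})\le C\sum_{l\ge n-1}\mathcal D(0,\tau_1,\dots,\tau_{n-2},\tau_l).$$

Now use Lemma 3. The factors $\min\{1,\tau_j-\tau_i\}$ with $i<j\le n-2$ appear on both sides and cancel. The other such factors are at most 1 on the right. On the left they equal 1 for large $T$, except for $\min\{1,\chi\}\ge h$. Therefore
$$h\le C\sum_{l\ge n-1}\exp\Big(-\sum_{j=1}^{n-2}(p_{j+1}-p_{j+2})\tau_j-p_n\tau_l\Big).$$
All coefficients of the $\tau_j$ in the sum are positive. Inserting (9), summing over $l$ and recalling $p_{n+1}=0$, we obtain
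$$h\le C\exp\Big(-T\sum_{j=1}^{n-1}(p_{j+1}-p_{j+2})\lceil j/m\rceil\Big).$$
By summation by parts, the inner sum is $\kappa_{\rm ST}$ for $m=2$ and $\kappa_{\rm TT}$ for $m=1$. Hence $\kappa T\le\ln(1/h)+C$, which proves (ii). ∎

### E. Proof of Theorem 2

**The lower bound.** The quantity $\zeta(t):=e^{-p_2t}(y_1(t)-y_2(t))$ does not jump at updates. Choose an initial state with $\zeta(0)\ne0$. Let $\tau$ be 0 or the time of an update, with $\zeta(\tau)\ne0$. Until the next update,
$$\zeta(\tau+t)=\zeta(\tau)\,(1-a\psi(t)),\qquad\psi(t):=e^{\nu t}-1,$$
for some real $a$. Eliminating $a$ gives, for $0\le t<t'$,
$$\max\{|1-a\psi(t)|,\,|1-a\psi(t')|\}\ \ge\ \frac{\psi(t')-\psi(t)}{\psi(t')+\psi(t)}\ \ge\ \tanh\frac{\nu(t'-t)}2 . \tag{10}$$

We build a loss sequence in phases. Let $s_0<\dots<s_P$ be the next sampling instants if the next $P$ packets are lost. Put $\chi:=s_P-s_{P-1}$ and $U:=e^{\nu\chi}\ge\rho$. By (10), one of the instants $s_{P-1},s_P$ retains at least the fraction $(U-1)/(U+1)$ of $|\zeta|$. If $s_P$ does, deliver only that packet and end the phase.

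Otherwise, deliver the packet at $s_{P-1}$. Among the following $P+1$ transmissions, the first comes $\chi$ later. If the first $P$ are lost, the last comes at least $\chi+h$ later. The middle term of (10) increases with $t'$, so one of these two instants retains at least the fraction
$$\frac{U(\rho-1)}{U\rho+U-2}\ \ge\ \frac{U(\rho-1)}{(U-1)(\rho+2)} .$$
Deliver only that packet and end the phase.

In both cases, the phase contains at least $P+1$ transmissions and retains at least the fraction $\theta:=\frac{\rho-1}{2(\rho+2)}$ of $|\zeta|$. By (1), phase $k$ ends no earlier than $kT-d/R-h$. Boundedness of $y_1-y_2$ therefore requires $\theta e^{p_2T}\le1$, which is (5). Note that $\ln(1/\theta)=\ln(1/h)+O(1)$.

**Case (a).** Here $\kappa_{\rm ST}=p_2$, so Lemmas 1 and 2 give the matching upper bound.

**Case (b).** We use bursts of two packets. Define
$$\mu(\Delta):=\frac{e^{p_1h}-e^{p_2h}}{e^{-p_2\Delta}-e^{-p_1\Delta}},$$
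and let $T_0=p_2^{-1}\ln(1/h)+O(1)$ be the large solution of $\mu(T_0)=1/2$. Put $E:=e^{p_3T_0}$ and $\varrho:=hE^{n+3}$. As $h\to0$, we have $E\to\infty$, and the hypothesis on $p_3$ gives $hE^{4n}\to0$.

*Regular bursts.* At the start of such a burst, the state has the form $y=a\,(1,1,r)$ with $a\neq0$ and $r=(r_3,\dots,r_{n+1})$. The first packet requests an update of size $-a$. If it arrives, then $y_1=y_2=0$, the second packet repeats $w$, and a recovery follows as described below.

If it is lost, the second packet must arrive. The controller then chooses a waiting time $\Delta\in h\mathbb N$ until the next regular burst. It sets $a^+:=-\mu(\Delta)a$ and sends an update of size $a^+e^{-p_1\Delta}-ae^{p_1h}$. Direct substitution shows that the next burst starts from $a^+(1,1,r^+)$, where
$$r_i^+=\Psi_i(r,\Delta):=\frac{e^{p_i\Delta}}{\mu(\Delta)}\big(e^{p_1h}-e^{p_ih}r_i\big)+e^{(p_i-p_1)\Delta}.$$

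The map $\Psi(\cdot,T_0)$ has a fixed point $r^*$. As $h\to0$, we have $r_i^*\to1$ for $i\le n$ and $r^*_{n+1}\to2/3$. The linearization at $(r^*,T_0)$ is $e^+=\Lambda e+\gamma\epsilon$, where $e=r-r^*$ and $\epsilon=\Delta-T_0$. The matrix $\Lambda$ is diagonal, and
$$\Lambda_i=-2e^{p_i(T_0+h)},\qquad \gamma_i=(p_i-p_2)r_i^*+o(1).$$
In particular, the $\gamma_i$ are bounded and bounded away from zero. On a fixed neighbourhood of $(r^*,T_0)$, the first and second derivatives of $\Psi$ are $O(E)$.

Suppose $|e_0|\le\varrho$. Choose $\epsilon_0,\dots,\epsilon_{n-2}$ to bring the linearized system to zero in $n-1$ steps. This means that the polynomial $\sum_j\epsilon_jX^{n-2-j}$ takes the value $-\Lambda_i^{n-1}e_{0,i}/\gamma_i$ at $X=\Lambda_i$. For small $h$, we have $|\Lambda_i|\ge2$ and $|\Lambda_i-\Lambda_l|\ge\frac12\max\{|\Lambda_i|,|\Lambda_l|\}$ for $i\ne l$. The Lagrange polynomials thus have bounded coefficients, and $|\epsilon_j|\le CE^{n-1}\varrho$. Solving the linear recursion backwards from zero gives the same bound for its states.

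Use the waiting times $T_0+\epsilon_j$, rounded to the grid. In each step, rounding and linearization cause an error of at most $CE(h+E^{2n-2}\varrho^2)$. Each later step amplifies this error by at most $CE$. After $n-1$ steps,
$$|r-r^*|\le CE^{n-1}\big(h+E^{2n-2}\varrho^2\big)=C\varrho\,\big(E^{-4}+hE^{4n}\big)\le\varrho$$
for small $h$, so the procedure can be repeated. Throughout, $r-r^*=o(1)$ and $\Delta-T_0=o(1)$. In particular, $|a^+|\le\frac23|a|$.

*Recovery.* If the first packet of a regular burst arrives, the controller waits until $(n+2)T_0$ after the start of that burst, rounded up to the grid. Since $y_1=y_2=0$, the state then satisfies $|y|\le CE^{n+2}|a|$. The controller next sends $n+1$ bursts, followed by a regular burst, with starting times $h\lceil1/h\rceil$ apart.

Each of the $n+1$ bursts delivers one planned update, after which $w$ is repeated. The planned sizes are those that would give $y=\frac a2(1,1,r^*)$ at the regular burst if every first packet arrived. They solve a Vandermonde system with bounded inverse, so they are $O(E^{n+2}|a|)$. Delays by $h$ therefore change the final state by $O(hE^{n+2}|a|)$.

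In the last of the $n+1$ bursts, the controller corrects the size in each packet so that $y_1=y_2$ holds exactly at the start of the regular burst. The correction is also $O(hE^{n+2}|a|)$, because $e^{p_1t}-e^{p_2t}$ is bounded away from zero for $t\ge1/2$. The regular burst thus starts from $a'(1,1,r)$ with $|a'|\le\frac23|a|$ and $|r-r^*|\le ChE^{n+2}\le\varrho$.

If $y(0)\ne0$, the controller starts at $t=0$ with such a recovery, taking $a=|y(0)|$ and omitting the wait. If $y(0)=0$, it keeps transmitting zero at long intervals.

*Stability and admissibility.* From one regular burst to the next, $|a|$ shrinks by a factor of at most $2/3$. For fixed $h$, the elapsed time is bounded, and the state in between is bounded by a multiple of $|a|$. Hence $y\to0$ exponentially, uniformly over the loss sequences.

Let $T\le T_0-1$. Every gap between burst starts is at least $T$, except for the $n+1$ short gaps of a recovery. Apart from the initial recovery, these follow a gap of at least $(n+2)T$. Any $q$ consecutive gaps therefore sum to at least $(q-n-1)T$. Lemma 1 applies with $D=n+2$, that is, for $d\ge2n+4$. Thus $R^*\le2/(T_0-1)$, which matches (5). ∎
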